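\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand\p{\partial}
\newcommand\R{\mathbb{R}}
\newcommand\LL{\mathbf{L}}
\newcommand\HH{\mathbf{H}}
\newcommand\Ob{\mathcal{O}}
\newcommand\dd{\,\mathrm{d}}
\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\title{Approximate and exact controllability of a 2D linear two-fluid system by forces on a circular interface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear system for the small motions of a circular bubble in a smooth bounded planar container. Both fluids are viscous, incompressible and have inertia, and the control is a vector force distributed over the whole interface. We prove that the system is approximately controllable in any time, except when the container is a disk concentric with the bubble and the ratio of the radii lies in an explicit countable set, in which case it is not. We then obtain exact controllability: in any time, the fluids can be brought to rest with any prescribed displacement of the interface compatible with the conservation of area. This second result assumes that the container is not a concentric disk, and that the distance from the center of the bubble to the wall exceeds $\alpha$ times the radius, where $\alpha^2$ is the ratio of the outer to the inner kinematic viscosity. The latter condition is automatic if $\alpha\le1$.
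\end{abstract}

\section{Introduction}
Surfactants and electrochemical effects make it possible to exert forces on the surface of a bubble, and one may hope to use such forces to prescribe its shape. When inertia matters, this requires stopping the surrounding flow too, since any residual motion deforms the bubble again. A force carried by a curve must then control a velocity field in the whole container. In this paper we examine when this is possible for small motions in dimension~2.

Let $\Omega\subset\R^2$ be a bounded connected open set of class $C^\infty$, and let $\Omega^-$ be the disk of center $0$ and radius $r_s$, with $\overline{\Omega^-}\subset\Omega$. We set $\Gamma=\p\Omega^-$ and $\Omega^+=\Omega\setminus\overline{\Omega^-}$, which is connected. The fluid in $\Omega^\pm$ has constant density $\rho^\pm>0$ and viscosity $\nu^\pm>0$, and its stress tensor is $\sigma(u,p)=2\nu\varepsilon(u)-p\,\mathrm{I}$, with $\varepsilon(u)$ the symmetric gradient. We write $n$ for the outward normal of $\Omega^-$, and $[f]=f^+-f^-$ for jumps across $\Gamma$.

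In the full model the fluids obey the Navier-Stokes equations and transport the interface, whose curvature produces a jump of the normal stress. Its wellposedness theory is due in particular to Denisova and Solonnikov~\cite{DS21} and to Pr\"uss and Simonett~\cite{PS10}. Following Court~\cite{Cou23}, we describe small motions around the circle at rest by
\begin{equation}\label{sys}
\begin{array}{rl}
\rho^\pm\p_tu^\pm-\divg\sigma(u^\pm,p^\pm)=0\quad\text{and}\quad\divg u^\pm=0&\text{in }\Omega^\pm\times(0,T),\\[2pt]
u^+=0&\text{on }\p\Omega\times(0,T),\\[2pt]
u^+=u^-=\p_tZ\quad\text{and}\quad-[\sigma(u,p)]n=\mu\mathcal LZ+g&\text{on }\Gamma\times(0,T),\\[2pt]
u(0)=u_0,\quad Z(0)=Z_0.&
\end{array}
\end{equation}
Here $Z$ is the displacement of the interface, $\mu>0$, and $g$ is the control. We allow $\mathcal L$ to be any symmetric second-order differential operator on $\Gamma$ with smooth coefficients, such that $\int_\Gamma\mathcal LZ\cdot Z\le0$ whenever $\int_\Gamma Z\cdot n=0$. This covers the choice $\mathcal L=\Delta_\Gamma$ of~\cite{Cou23}, and also the degenerate operator $\divg_\Gamma((n\otimes n)\nabla_\Gamma\,\cdot\,)$, which is obtained there by linearization and then set aside.

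Without inertia, approximate controllability and feedback stabilization were obtained in~\cite{Cou22}. With inertia, the only result we know of is \cite[Theorem~4.2]{Cou23}. It asserts approximate controllability up to translations, for $\mathcal L=\Delta_\Gamma$, provided that $r_s\ne j\sqrt{\nu^-/\lambda}$ for all zeros $j$ of the Bessel function $J_1$ and all Stokes eigenvalues $\lambda$ of $\Omega^-$. Read literally, this condition is met by no radius, because $J_1(jr/r_s)e_\theta$ is a Stokes eigenfunction with $\lambda=\nu^-j^2/r_s^2$. Its proof also treats only rotation-invariant eigenfunctions. We keep from~\cite{Cou23} the reduction to an overdetermined eigenvalue problem, but we do not use the theorem itself.

Our results involve the two dimensionless numbers
\[
\alpha=\sqrt{\frac{\rho^-\nu^+}{\rho^+\nu^-}},\qquad R=\frac{\dist(0,\p\Omega)}{r_s}>1 .
\]
Theorem~\ref{th-approx} gives a necessary and sufficient condition for approximate controllability, translations included. The property fails exactly when $\Omega$ is a disk centered at $0$ and $R$ belongs to the countable set~\eqref{res}. Theorem~\ref{th-exact}, our main result, replaces approximate by exact controllability. If $\Omega$ is not a disk centered at $0$ and $R>\alpha$, every state of rest compatible with the conservation of area is reached exactly, in any time. The condition $R>\alpha$ holds for every radius if the two fluids are the same, as for a soap bubble, or for an air bubble in water. For any pair of fluids it holds if the bubble is small enough. We do not know whether it can be removed, and we do not treat the nonlinear model.

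Null controllability of Stokes systems is known when the control acts in an open part of the fluid, see for instance~\cite{CL16,BT21}. Galkowski and L\'eautaud~\cite{GL17} control the heat equation from an interior hypersurface, using both a single and a double layer. We only have a single layer, so the adjoint state is observed through half of its Cauchy data, and the shape of the container matters. This is reminiscent of pointwise control in dimension~1~\cite{Dol73}, and of the exceptional role of the ball in~\cite{LZ96}. Our starting point is that, when the velocity vanishes on $\Gamma$, the pressure is harmonic across $\Gamma$. We combine this fact with the elliptic extension and the frequency splitting of Lebeau and Robbiano~\cite{LR95}, and with the telescoping argument of~\cite{Mil10,AEWZ14}. Time derivatives of a trace are also linked to an elliptic extension in~\cite{CLL26}, for the boundary observation of the heat equation.

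Section~\ref{sec-lin} sets up the linear system, and section~\ref{sec-eig} determines the eigenfunctions that vanish on $\Gamma$. Approximate and exact controllability are treated in sections~\ref{sec-approx} and~\ref{sec-exact}.

\section{On the linear system}\label{sec-lin}
After a change of units, which preserves $\alpha$ and $R$, we assume that $r_s=\rho^+=\nu^+=1$. Thus $\rho^-=\alpha^2\nu^-$. Polar coordinates are denoted by $(r,\theta)$.

\subsection{The two-fluid Stokes operator}
Let $V=\{v\in\HH^1_0(\Omega):\divg v=0\}$, and let $H$ be its closure in $\LL^2(\Omega)$, with inner product $(u,v)=\int_\Omega\rho\,u\cdot v$ and norm $\|\cdot\|$. The form $\int_\Omega2\nu\,\varepsilon(u):\varepsilon(v)$ on $V$ defines a positive self-adjoint operator $A$ in $H$ with compact inverse. Let $\gamma$ be the trace on $\Gamma$, and let $\gamma^*G\in V'$ be the form $v\mapsto\int_\Gamma G\cdot v$. We use the standard regularity of the Stokes transmission problem: for $f\in H$ and integers $k\ge0$,
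\begin{equation}\label{reg}
\|A^{-1}(f+\gamma^*G)\|_{\HH^{k+2}(\Omega^+\cup\Omega^-)}\le C_k\big(\|f\|_{\HH^k(\Omega^+\cup\Omega^-)}+\|G\|_{\HH^{k+1/2}(\Gamma)}\big).
\end{equation}
(Difference quotients in $\theta$ give the regularity of the trace, and the Dirichlet theory \cite[Chapter~I]{Tem} then applies on each side.)

Let $E$ be the real span of the eigenfunctions of $A$. We denote by $E(I)$ the span of those with eigenvalue in $I$, and set $E_K=E([0,K^2])$. By the min-max principle, \eqref{reg} and the Sobolev embedding, for $K\ge1$ and $\phi\in E_K$,
\begin{equation}\label{poly}
\dim E_K\le CK^2,\qquad\|\phi\|_{C^k(\overline{\Omega^\pm})}\le C_kK^{k+3}\|\phi\|,\qquad\|\gamma\phi\|_{\HH^5(\Gamma)}\le C\|A^3\phi\|.
\end{equation}

\subsection{Removing the surface operator}
We take $(u_0,Z_0)\in V\times\HH^{5/2}(\Gamma)$, and controls in
\[
\mathcal G_T=L^2(0,T;\HH^{1/2}(\Gamma))\cap H^1(0,T;\HH^{-1/2}(\Gamma)),
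\]
which is contained in the class used in~\cite{Cou23}. A solution of~\eqref{sys} is a pair $(u,Z)$ with $u\in L^2(0,T;\HH^2(\Omega^+\cup\Omega^-))\cap H^1(0,T;H)\cap C([0,T];V)$ and
\[
u'+Au=\gamma^*(\mu\mathcal LZ+g),\qquad u(0)=u_0,\qquad Z(t)=Z_0+\int_0^t\gamma u.
\]
By incompressibility $\int_\Gamma Z\cdot n$ is constant, which is the linearized conservation of area. For the difference of two solutions, $\|u\|^2-\mu\int_\Gamma\mathcal LZ\cdot Z$ is nonincreasing and bounds $\|u\|^2$, so solutions are unique. The next lemma constructs those we need. Set
\[
\mathcal Z=\Big\{Z\in\HH^{5/2}(\Gamma):\int_\Gamma Z\cdot n=0\Big\},\qquad\mathcal S=\gamma A^{-1}\gamma^*.
\]
By~\eqref{reg}, the maps $\gamma A^{-1}:V\to\mathcal Z$ and $\mathcal S:\HH^{3/2}(\Gamma)\to\mathcal Z$ are bounded.

\begin{lemma}\label{lem-red}
The operator $\mathcal S$ has a bounded right inverse. Let $G\in C_c^\infty((0,T);\HH^{3/2}(\Gamma))$, let $u$ solve $u'+Au=\gamma^*G$ with $u(0)=u_0$, and set
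\begin{equation}\label{Z}
Z(t)=Z_0+\gamma A^{-1}(u_0-u(t))+\mathcal S\int_0^tG,\qquad g=G-\mu\mathcal LZ.
\end{equation}
Then $g\in\mathcal G_T$, $Z\in C([0,T];\HH^{5/2}(\Gamma))$, and $(u,Z)$ solves~\eqref{sys}. For $T\le1$ we have $\|g\|_{\mathcal G_T}\le C(\|u_0\|_V+\|Z_0\|_{\HH^{5/2}}+\|G\|_{H^1(0,T;\HH^{3/2})})$.
\end{lemma}

\begin{proof}
Given $Y\in\mathcal Z$, solve the stationary Stokes equations in $\Omega^\pm$ with $v=Y$ on $\Gamma$ and $v=0$ on $\p\Omega$. Then $\zeta=-[\sigma(v,p)]n$ lies in $\HH^{3/2}(\Gamma)$ and $\mathcal S\zeta=Y$.

Next, $y=u-A^{-1}\gamma^*G$ solves $y'+Ay=-A^{-1}\gamma^*G'$ with $y(0)=u_0\in V$. Hence $y\in L^2(0,T;D(A))\cap H^1(0,T;H)\cap C([0,T];V)$, and $u$ has the required regularity. Integrating the equation in time shows that $Z=Z_0+\int_0^t\gamma u$. Thus $Z\in C([0,T];\HH^{5/2})\cap H^1(0,T;\HH^{3/2})$, and the claims on $g$ follow.
\end{proof}

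\section{On the eigenfunctions}\label{sec-eig}

\subsection{A harmonic function across the interface}
For $\phi\in E$ we set
\[
w^\pm(\phi)=\nu^\pm\curl\phi\ \text{ in }\Omega^\pm,\qquad\Ob(\phi)=\|\gamma\phi\|_{\HH^5(\Gamma)}+\|\gamma A\phi\|_{\HH^5(\Gamma)}.
\]
Since $\|\curl\phi\|_{L^2(\Omega)}=\|\nabla\phi\|_{L^2(\Omega)}$ on $V$, the norms $\|w(\phi)\|_{L^2(\Omega)}$ and $\|A^{1/2}\phi\|$ are equivalent. There is a pressure $p$ such that $-\nu\Delta\phi+\nabla p=\rho A\phi$ in $\Omega^\pm$ and $[\sigma(\phi,p)]n=0$. In particular
\begin{equation}\label{vort}
-\Delta w^+(\phi)=w^+(A\phi),\qquad-\Delta w^-(\phi)=\alpha^2w^-(A\phi).
\end{equation}

\begin{lemma}\label{lem-h}
There is a linear map $\phi\mapsto h(\phi)$ from $E$ to the real harmonic functions in $\Omega$ such that
\begin{equation}\label{wh}
\|w^\pm-h\|_{H^4(\Gamma)}+\|\p_r(w^\pm-h)\|_{H^3(\Gamma)}+\|\nabla(w^+-h)\|_{L^\infty(\p\Omega)}\le C\Ob(\phi),
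\end{equation}
and $\|h(\phi)\|_{C^2(\overline\Omega)}\le CK^8\|\phi\|$ for $\phi\in E_K$, $K\ge1$.
\end{lemma}

\begin{proof}
Extended by zero, $A\phi$ is divergence-free in $\R^2$. So $A\phi=\nabla^\perp\psi=(-\p_2\psi,\p_1\psi)$, where we choose $\int_\Gamma\psi=0$. Set $h_0=w+\rho\psi$ in $\Omega^\pm$. Then $\nabla p=\nabla^\perp h_0$, so that $h_0$ is harmonic in $\Omega^\pm$ and $\p_rh_0=\p_\theta p$ on both sides of $\Gamma$. As $\nabla\psi=0$ on $\p\Omega$, estimate~\eqref{wh} holds with $h_0^\pm$ in place of $h$. On $\Gamma$, using $\divg\phi=0$, we have
\[
\sigma_{r\theta}=w+2\nu(\p_\theta\phi_r-\phi_\theta),\qquad\sigma_{rr}=-p-2\nu(\phi_r+\p_\theta\phi_\theta).
\]
Neither quantity jumps, hence
\[
[h_0]=[\rho]\psi+2[\nu](\phi_\theta-\p_\theta\phi_r),\qquad[\p_rh_0]=-2[\nu]\p_\theta(\phi_r+\p_\theta\phi_\theta).
\]
These jumps are bounded by $C\Ob(\phi)$ in $H^4(\Gamma)$ and $H^3(\Gamma)$ respectively. Let $a_m$ and $a'_m$ be their Fourier coefficients, note that $a_0'=0$, and define
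\[
h_1^\pm=\pm\frac{a_0}2+\frac12\sum_{m\ne0}\Big(\pm a_m-\frac{a'_m}{|m|}\Big)r^{\mp|m|}e^{im\theta}\quad\text{in }\Omega^\pm.
\]
This function is harmonic in $\Omega^\pm$, has the same two jumps as $h_0$, and is bounded by $C\Ob(\phi)$ in $C^2(\overline{\Omega^\pm})$ and in the norms of~\eqref{wh}. So $h=h_0-h_1$ is harmonic in $\Omega$ and satisfies~\eqref{wh}. The last bound follows from~\eqref{poly}.
\end{proof}

Since $\Omega$ contains the disk $\{r<R\}$, we can write in this disk
\begin{equation}\label{cm}
h(\phi)=\sum_{m\in\mathbb Z}c_m(\phi)r^{|m|}e^{im\theta},\qquad|c_m(\phi)|\le CK^8R^{-|m|}\|\phi\|\quad(\phi\in E_K).
\end{equation}
For integers $k\ge0$, let $B_k(r,\lambda)$ be the solution, entire in $\lambda$, of
\[
B''+\frac1rB'+\Big(\lambda-\frac{k^2}{r^2}\Big)B=0,\qquad B(1)=1,\quad B'(1)=k.
\]
It has the same Cauchy data as $r^k$ at $r=1$. The function $y=r^{-k}B_k$ satisfies
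\begin{equation}\label{y}
y''+\frac{2k+1}ry'+\lambda y=0,\qquad y(1)=1,\quad y'(1)=0.
\end{equation}

\subsection{Eigenfunctions vanishing on the interface}
Let $D_\tau(r)=J_1(\tau)Y_1(\tau r)-Y_1(\tau)J_1(\tau r)$, where $Y_1$ is the Bessel function of the second kind. We define the set of resonant ratios
\begin{equation}\label{res}
\mathcal E_\alpha=\big\{r>1:\ D_{j/\alpha}(r)=0\text{ for some positive zero $j$ of }J_1\big\}.
\end{equation}
By Sturm comparison, the zeros of $D_\tau$ in $[1,\infty)$ are $O(1/\tau)$ apart as $\tau\to\infty$. So $\mathcal E_\alpha$ is countable and dense in $(1,\infty)$.

\begin{proposition}\label{prop-uc}
The operator $A$ has an eigenfunction vanishing on $\Gamma$ if and only if $\Omega$ is a disk centered at $0$ and $R\in\mathcal E_\alpha$.
\end{proposition}

\begin{proof}
Let $A\phi=\tau^2\phi$ with $\tau>0$, $\phi\ne0$ and $\gamma\phi=0$. By~\eqref{wh}, $w^+$, $w^-$ and $h$ have the same Cauchy data on $\Gamma$. Thus $h\ne0$, since otherwise $w^\pm=0$ by~\eqref{vort}. For $k=|m|$, the $m$-th Fourier coefficient of $w^-$ is a multiple of $J_k(\alpha\tau r)$, and it is annihilated by $k-\p_r$ at $r=1$. Because
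\begin{equation}\label{rec}
kJ_k(z)-zJ_k'(z)=zJ_{k+1}(z),
\end{equation}
we get $J_{k+1}(\alpha\tau)=0$ whenever $c_m\ne0$. By Siegel's theorem \cite[\S15.28]{Wat44}, Bessel functions $J_k$ of distinct nonnegative integer orders have no common positive zero. Hence only one $k$ occurs. By analytic continuation in the connected sets $\Omega$ and $\Omega^+$,
\[
h=r^k\Theta(\theta),\qquad w^+-h=r^k\big(y(r)-1\big)\Theta(\theta),
\]
where $\Theta\ne0$ is a combination of $\cos k\theta$ and $\sin k\theta$, and $y$ solves~\eqref{y} with $\lambda=\tau^2$. Moreover $\nabla(w^+-h)=0$ on $\p\Omega$.

By~\eqref{y}, $y'^2+\tau^2y^2$ is strictly decreasing, so $y(r)<1$ for $r>1$. Therefore $\Theta'(\theta)=0$ on $\p\Omega$. Every ray from the origin meets $\p\Omega$, so $k=0$, and then $y'(r)=0$ on $\p\Omega$. For $k=0$, the function $y'$ solves Bessel's equation of order $1$ and is a nonzero multiple of $D_\tau$. Its zeros are isolated, so each component of $\p\Omega$ is a circle centered at $0$. As $\Omega$ is connected and contains $0$, it is a disk, with $D_\tau(R)=0$ and $J_1(\alpha\tau)=0$.

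Conversely, under these conditions let $f=J_1(\alpha\tau r)$ for $r<1$ and $f=cD_\tau(r)$ for $1<r<R$. Since $D_\tau'(1)\ne0$, we can choose $c$ so that $[\nu f']=0$. Then $f(r)e_\theta$ is an eigenfunction, with zero pressure, which vanishes on $\Gamma$.
\end{proof}

\section{Approximate controllability}\label{sec-approx}
Every solution satisfies $u(T)\in V$ and $\int_\Gamma(Z(T)-Z_0)\cdot n=0$, so the targets must satisfy these constraints too.

\begin{definition}
System~\eqref{sys} is approximately controllable at time $T$ if, for all $(u_0,Z_0)\in V\times\HH^{5/2}(\Gamma)$, every element of $V\times(Z_0+\mathcal Z)$ is a limit in $V\times\HH^{5/2}(\Gamma)$ of final states $(u(T),Z(T))$ of solutions with $g\in\mathcal G_T$.
\end{definition}

\begin{theorem}\label{th-approx}
If $\Omega$ is a disk centered at $0$ and $R\in\mathcal E_\alpha$, then system~\eqref{sys} is approximately controllable at no time. In all other cases it is approximately controllable at every time $T>0$.
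\end{theorem}

\begin{proof}
If $A\phi=\lambda\phi$, every solution satisfies
\begin{equation}\label{mode}
(u(T),\phi)=e^{-\lambda T}(u_0,\phi)+\int_0^Te^{-\lambda(T-t)}\langle\mu\mathcal LZ+g,\gamma\phi\rangle\dd t.
\end{equation}
The first claim thus follows from Proposition~\ref{prop-uc}.

For the second one we argue as in Fattorini's criterion~\cite{Fat66}. Given a target $(u_1,Z_1)$, choose $\zeta\in\HH^{3/2}(\Gamma)$ with $\mathcal S\zeta=Z_1-Z_0-\gamma A^{-1}(u_0-u_1)$, and $\chi\in C_c^\infty(0,T)$ of integral $1$. We apply Lemma~\ref{lem-red} with $G=\chi\zeta+\p_tF$, where $F\in C_c^\infty(\Gamma\times(0,T);\R^2)$. By~\eqref{Z},
\[
Z(T)-Z_1=\gamma A^{-1}(u_1-u(T)).
\]
It is therefore enough to show that the vectors $\int_0^Te^{-(T-t)A}\gamma^*\p_tF\dd t$ are dense in $V$. Let $\phi\in V'$ annihilate them, and let $\phi_\lambda$ be its components in the eigenspaces. Then $\gamma e^{-tA}\phi=\sum_\lambda e^{-\lambda t}\gamma\phi_\lambda$ is constant on $(0,T)$, hence on $(0,\infty)$ by analyticity. By uniqueness for Dirichlet series, $\gamma\phi_\lambda=0$ for all $\lambda$. Proposition~\ref{prop-uc} gives $\phi=0$.
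\end{proof}

\section{Exact controllability}\label{sec-exact}

\begin{definition}
System~\eqref{sys} is exactly controllable to rest at time $T$ if, for all $(u_0,Z_0)\in V\times\HH^{5/2}(\Gamma)$ and $Z_1\in Z_0+\mathcal Z$, there is a solution with $g\in\mathcal G_T$ such that $u(T)=0$ and $Z(T)=Z_1$.
\end{definition}

\begin{theorem}\label{th-exact}
Assume that $\Omega$ is not a disk centered at $0$, and that $R>\alpha$. Then system~\eqref{sys} is exactly controllable to rest at every time $T>0$. Moreover, for every $d>1$ there is $C>0$ such that, for $T\le1$, the control can be chosen with
\[
\|g\|_{\mathcal G_T}\le Ce^{C/T^d}\big(\|u_0\|_V+\|Z_0\|_{\HH^{5/2}(\Gamma)}+\|Z_1\|_{\HH^{5/2}(\Gamma)}\big).
\]
\end{theorem}

The two assumptions are in force in sections~\ref{ss-bessel}--\ref{ss-control}. The proof rests on a quantitative form of Proposition~\ref{prop-uc}. At high frequency, the decay in~\eqref{cm} takes the place of Siegel's theorem. We measure what the interface sees of $\phi\in E_K$ by
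\[
|\phi|_K=\sup_{j\ge0}K^{-2j}\|\gamma A^j\phi\|_{\HH^5(\Gamma)}\le CK^6\|\phi\|.
\]
Clearly $|A^j\phi|_K\le K^{2j}|\phi|_K$. Let $K'>K$, and let $F$ be holomorphic near $\{|\lambda|\le K'^2\}$ and real on the real axis. Cauchy's estimates for its Taylor coefficients give
\begin{equation}\label{mult}
|F(A)\phi|_K\le\Big(1-\frac{K^2}{K'^2}\Big)^{-1}\sup_{|\lambda|\le K'^2}|F(\lambda)|\ |\phi|_K.
\end{equation}

\subsection{Estimates for Bessel functions}\label{ss-bessel}
Fix $R_1$, $R_2$ and $\eta\in(0,1/4)$ such that
\[
\max(1,\alpha)<R_1<R_2<R,\qquad\alpha(1+4\eta)\le R_1(1-2\eta).
\]
This choice is the only use of the assumption $R>\alpha$. For $\tau>0$ we set
\[
I_\tau=[(1-\eta)^2\tau^2,(1+\eta)^2\tau^2],\qquad M=\alpha(1+4\eta)\tau.
\]

\begin{lemma}\label{lem-B}
The following hold uniformly for $\tau\ge1$ and $r$ in a bounded subset of $[1,\infty)$.
\begin{itemize}
\item[(a)] If $k\le M$, $\lambda\in\mathbb C$ and $\dist(\lambda,I_\tau)\le\tau$, then $|\p_r^jB_k(r,\lambda)|\le C_j\tau^jR_1^k$ for all $j\ge0$.
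\item[(b)] For fixed $k$, $\tau^{-1}\p_rB_k(r,\tau^2)=-r^{-1/2}\sin(\tau(r-1))+O(1/\tau)$.
\item[(c)] If $k>M$, the function $Q_k(\lambda)=zJ_k(z)/J_{k+1}(z)$, where $z^2=\alpha^2\lambda$, is holomorphic and bounded by $Ck$ for $|\lambda|\le(1+3\eta)^2\tau^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $\lambda_0\in I_\tau$ with $|\lambda-\lambda_0|\le\tau$. By~\eqref{y}, $e_1=|y'|^2+\lambda_0|y|^2$ satisfies $e_1'\le2\tau|y||y'|\le Ce_1$. Hence $|B_k|+|B_k'|/\tau\le CR_1^k$ on $[1,R_1]$. For $r\ge R_1$, the function $q=\lambda_0-k^2/r^2$ is nondecreasing and comparable to $\tau^2$, because $k/R_1\le(1-2\eta)\tau$. So $e_2=|B_k'|^2/q+|B_k|^2$ satisfies $e_2'\le2\tau|B_k||B_k'|/q\le Ce_2$. This proves (a) for $j\le1$, and the differential equation gives the other derivatives.

(b) The function $v=r^{1/2}B_k$ solves $v''+\tau^2v=(k^2-\frac14)r^{-2}v$ with $v(1)=1$ and $v'(1)=k+\frac12$. The claim follows by variation of constants.

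(c) The positive zeros $z_l$ of $J_{k+1}$ satisfy $z_l>k$ and $\sum_lz_l^{-2}=1/(4k+8)$, and the product formula for $J_{k+1}$ gives $Q_k=2(k+1)-\sum_l2z^2/(z_l^2-z^2)$, see \cite[\S\S15.3, 15.41, 15.51]{Wat44}. It remains to note that $|z|\le k(1+3\eta)/(1+4\eta)$.
\end{proof}

\subsection{High frequencies are seen from the interface}

\begin{lemma}\label{lem-packet}
Let $\beta\in(0,1)$, and write $P=(A-\tau^2)/\tau$ and $N=\tau^{1+\beta}$. There is no sequence of pairs $(\tau,\phi)$, with $\tau\to\infty$ and $\phi\in E(I_\tau)$, such that
\[
\|\phi\|=1,\qquad\|P^l\phi\|\le C_l\tau^{-\beta l}\ \text{ for all }l\ge1,\qquad|\phi|_{(1+2\eta)\tau}\le e^{-N}.
\]
\end{lemma}

\begin{proof}
Suppose that such a sequence exists. We call a quantity \emph{negligible} if it is $O(\tau^{-j})$ for every $j$. Set $\varphi_l=\tau^{-2}AP^l\phi$ for $l\ge0$. Then $\|\varphi_0\|\ge1/2$, $\|\varphi_l\|\le C_l\tau^{-\beta l}$, and $\Ob(\varphi_l)$ is negligible. Below, $\tau$ is large and constants may depend on $l$.

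\medskip\noindent\emph{Step 1: an explicit model for the outer vorticity.}
For $\xi\in E(I_\tau)$ define, in $\Omega^+$,
\[
\tilde w(\xi)=\sum_{|m|\le M}c_m\big(B_{|m|}(r,A)\xi\big)e^{im\theta},\qquad v(\xi)=w^+(\xi)-\tilde w(\xi).
\]
Checking on eigenfunctions, we see that $-\Delta v(\xi)=v(A\xi)$. Since $R_1<R$, Lemma~\ref{lem-B}(a), \eqref{cm} and~\eqref{poly} give
\begin{equation}\label{Cj}
\|v(\xi)\|_{C^j(\overline{\Omega^+})}\le C_j\tau^{j+8}\|\xi\|.
\end{equation}
The Cauchy data of $\tilde w$ on $\Gamma$ are those of $h$, truncated to $|m|\le M$. Let us bound the missing modes. Let $k=|m|>M$, and denote the $m$-th Fourier coefficient by a subscript. At $r=1$ we have
\[
\alpha^2w^-_m(A\xi)=(k-\p_r)w^-_m(Q_k(A)\xi)=(k-\p_r)(w^--h)_m(Q_k(A)\xi).
\]
The first equality follows from~\eqref{rec} on each eigenfunction, and the second from $h_m=c_mr^k$. Then \eqref{wh}, \eqref{mult} and Lemma~\ref{lem-B}(c) yield
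\[
|c_m(A\xi)|\le Ck^{-4}\Ob(A\xi)+Ck^{-3}\Ob(Q_k(A)\xi)\le Ck^{-2}\tau^4|\xi|_{(1+2\eta)\tau}.
\]
Using~\eqref{wh} once more, we obtain
\begin{equation}\label{cauchy}
\|v(A\xi)\|_{L^2(\Gamma)}+\|\p_rv(A\xi)\|_{L^2(\Gamma)}\le C\tau^4|\xi|_{(1+2\eta)\tau}.
\end{equation}

\medskip\noindent\emph{Step 2: $v(\varphi_l)$ is negligible in $C^1(\overline{\Omega^+})$.}
The function $W(s,\cdot)=v(\cosh(s\sqrt A)\varphi_l)$ is harmonic in the cylinder $\mathcal C=(-2,2)\times\Omega^+$. By~\eqref{Cj}, $|W|\le C\tau^8e^{2\tau|s|}$ and $\|W\|_{C^2(\overline{\mathcal C})}\le e^{C\tau}$. By~\eqref{cauchy} and~\eqref{mult}, its Cauchy data on $\Sigma=(-2,2)\times\Gamma$ are at most $e^{C\tau-N}$ in $L^2(\Sigma)$. By interpolation,
\[
\epsilon:=\|W\|_{H^1(\Sigma)}+\|\p_rW\|_{L^2(\Sigma)}\le e^{-cN}.
\]
The interior H\"older stability of the Cauchy problem \cite[Theorem~1.7]{ARRV09} bounds $W$, on any fixed compact subset of $\mathcal C$, by $C\epsilon^\vartheta(\epsilon+\|W\|_{L^2(\mathcal C)})^{1-\vartheta}$ for some $\vartheta\in(0,1)$. As $N/\tau\to\infty$, we get $|W|\le e^{-cN}$ on such a set.

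We now approach the boundary. Fix $\delta_0\le1$ such that $\Omega^+$ has an interior tangent disk of radius $2\delta_0$ at every $x_0\in\p\Omega^+$. Let $x_\delta$ be the point at distance $\delta\le\delta_0$ from $x_0$ on the inner normal, and let $\mathcal B(\delta,\varrho)\subset\R^3$ be the ball of center $(0,x_\delta)$ and radius $\varrho$. Put $\delta_*=\tau^{-1-\beta/2}$. We claim that, uniformly in $x_0$,
\begin{equation}\label{layer}
|W|\le e^{-cN\delta}\quad\text{on }\mathcal B(\delta,\delta/2),\qquad\text{for }\delta_*\le\delta\le\delta_0.
\end{equation}
This is known for $\delta=\delta_0$. Assume it for some $\delta$, and let $\max(\delta_*,\tau^{-\beta/2}\delta)\le\delta'\le\delta$. The mean of $W^2$ over $\mathcal B(\delta,\varrho)$ is a power series in $\varrho$ with nonnegative coefficients, so its logarithm is convex in $\log\varrho$. We interpolate between $\varrho=\delta/2$ and $\varrho=\delta$. At $\varrho=\delta-\delta'/4$ the weight of the small ball is at least $\delta'/(4\delta)$, so the quadratic mean of $W$ over $\mathcal B(\delta,\delta-\delta'/4)$ is at most
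\[
C\tau^8\exp(2\tau\delta-cN\delta'/4).
\]
This ball contains $\mathcal B(\delta',3\delta'/4)$. By the mean value property, the same bound multiplied by $(4\delta/\delta')^{3/2}$ holds for $|W|$ on $\mathcal B(\delta',\delta'/2)$. Since $N\delta'\ge\tau^{\beta/2}\max(1,\tau\delta)$, we obtain~\eqref{layer} for $\delta'$, with $c/8$ in place of $c$. Every scale is reached in at most $2/\beta+2$ steps, which proves the claim.

By~\eqref{layer} and interior estimates for harmonic functions, each derivative of $v(\varphi_l)$ is negligible at distance at least $\delta_*$ from $\p\Omega^+$. In the remaining layer we expand $v(\varphi_l)$ and its gradient along the normals by Taylor's formula. By~\eqref{Cj} the remainder of order $j$ is $O(\tau^{j+9}\delta_*^j)=O(\tau^{9-j\beta/2})$, and $j$ is arbitrary.

\medskip\noindent\emph{Step 3: normalization.}
Let $b_{k,j}(r)=\tau^j\p_\lambda^jB_k(r,\tau^2)/j!$. By Lemma~\ref{lem-B}(a) and Cauchy's estimates, $\tau^j\p_\lambda^jB_k$ and $\tau^{j-1}\p_r\p_\lambda^jB_k$ are bounded by $C_jR_1^k$ for $\lambda\in I_\tau$ and $k\le M$. Taylor's formula in $\lambda$ and~\eqref{cm} thus give, for every integer $q\ge1$,
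\begin{equation}\label{taylor}
\tilde w(\varphi_l)=\sum_{j<q}\sum_{|m|\le M}b_{|m|,j}(r)\,c_m(\varphi_{l+j})e^{im\theta}+O(\tau^{9-\beta q})\quad\text{in }C^1(\overline{\Omega^+}).
\end{equation}
Set
\[
\mathcal N_l=\sum_{|m|\le M}R_2^{|m|}|c_m(\varphi_l)|,\qquad s_l=\limsup\frac{\log\mathcal N_l}{\log\tau}\in[-\infty,8-\beta l].
\]
We claim that some $s_l$ is finite. Otherwise, by~\eqref{taylor} and Step~2, $w^+(\varphi_0)$ is negligible in $C^1(\overline{\Omega^+})$. By~\eqref{wh}, $w=w^-(\varphi_0)$ and $\nabla w$ are then negligible in $L^2(\Gamma)$. By~\eqref{vort} we have $\Delta w+\alpha^2\tau^2w=-\alpha^2\tau w^-(\varphi_1)$. Multiplying by $x\cdot\nabla w$ gives the Rellich identity
\[
\alpha^2\tau^2\int_{\Omega^-}w^2=\int_\Gamma\Big((\p_rw)^2-\frac12|\nabla w|^2+\frac{\alpha^2\tau^2}2w^2\Big)+\alpha^2\tau\int_{\Omega^-}w^-(\varphi_1)\,x\cdot\nabla w.
\]
Here $\|w^-(\varphi_1)\|_{L^2}\le C\tau^{1-\beta}$, and $\|\nabla w\|_{L^2}\le C\tau^2$ by~\eqref{reg}. Hence $\|w(\varphi_0)\|_{L^2(\Omega)}=O(\tau^{1-\beta/2})$, which contradicts $\|A^{1/2}\varphi_0\|\ge c\tau$.

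Since $s_l\to-\infty$, we may fix the largest index $l$ at which $s_l$ is maximal. Along a subsequence realizing this upper limit,
\begin{equation}\label{dom}
\mathcal N_l\ge\tau^{-C},\qquad\mathcal N_{l+j}=o(\mathcal N_l)\quad\text{for every }j\ge1.
\end{equation}

\medskip\noindent\emph{Step 4: the condition on the wall.}
Write $h=h(\varphi_l)/\mathcal N_l$ and $c_m=c_m(\varphi_l)/\mathcal N_l$. By~\eqref{wh} and Step~2, $\nabla h-\nabla\tilde w(\varphi_l)/\mathcal N_l$ is negligible on $\p\Omega$. We use~\eqref{taylor} with $q$ large, \eqref{dom}, and $|m|R_1^{|m|}\le CR_2^{|m|}$. This gives, uniformly on $\p\Omega$,
\begin{equation}\label{wall}
|\p_\theta h|\le C,\qquad\tau^{-1}\p_rh=\sum_{|m|\le M}\tau^{-1}\p_rB_{|m|}(r,\tau^2)\,c_me^{im\theta}+o(1).
\end{equation}
The function $\p_\theta h$ is harmonic in $\Omega$, so $|\p_\theta h|\le C$ in $\Omega$. This has two consequences.

First, $|c_m|\le CR^{-|m|}$ for $m\ne0$, while $|c_0|\le1$. Along a subsequence, $c_m\to c_m^\infty$ for all $m$, and $\sum R_2^{|m|}|c_m^\infty|=1$ by dominated convergence. So $\Theta(\theta)=\sum c_m^\infty e^{im\theta}$ is analytic and not identically zero.

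Second, $r\p_rh$ is harmonic conjugate to $\p_\theta h$ and vanishes at the origin. Interior gradient estimates, Lemma~\ref{lem-h} and~\eqref{dom} give
\[
|\nabla(r\p_rh)|=|\nabla\p_\theta h|\le C\min\big(\dist(x,\p\Omega)^{-1},\tau^C\big).
\]
Integrating, we get $|\p_rh|\le C\log\tau$ on $\p\Omega$.

Inserting these two facts in~\eqref{wall}, and using Lemma~\ref{lem-B}(a)--(b), we find that
\begin{equation}\label{sin}
\Theta(\theta)\sin(\tau(r-1))\to0\quad\text{uniformly on }\p\Omega.
\end{equation}
Parametrize a component of $\p\Omega$ by arc length, so that $\dot r^2+r^2\dot\theta^2=1$. Suppose that $\dot r\dot\theta\ne0$ somewhere. As $\Theta$ has finitely many zeros, there is then an arc on which $|\Theta|$ is bounded below and $r$ is not constant, which contradicts~\eqref{sin}. So $\dot r^2$ takes only the values $0$ and $1$. It is continuous and vanishes where $r$ is maximal, hence $\dot r\equiv0$. Thus $\Omega$ is a disk centered at $0$, which was excluded.
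\end{proof}

\begin{proposition}\label{prop-spec}
For every $b\in(1,2)$ there is $K_0$ such that $\|\phi\|\le e^{K^b}|\phi|_{2K}$ for all $K\ge K_0$ and $\phi\in E_K$.
\end{proposition}

\begin{proof}
Write $b=1+4\beta$. Suppose that there are $K\to\infty$ and $\phi\in E_K$ with $\|\phi\|=1$ and $|\phi|_{2K}\le e^{-K^b}$. By~\eqref{poly}, there is an eigenvalue $\tau^2\le K^2$ for which the component of $\phi$ has norm at least $c/K$. Note that $\tau$ is bounded below. We localize $\phi$ around this frequency.

Let $a=(1+2\beta)/(1+3\beta)<1$. The Fourier transform of an even probability density supported in $[-1,1]$, of Gevrey order less than $1/a$, is an even entire function $\chi$, real on $\R$, with $\chi(0)=1$, $|\chi(z)|\le e^{|z|}$, and $|\chi(x)|\le Ce^{-|x|^a}$ on $\R$. The function
\[
F(\lambda)=\chi\big(K^{3\beta}(\sqrt\lambda-\tau)\big)+\chi\big(K^{3\beta}(\sqrt\lambda+\tau)\big)
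\]
is entire, $F(\tau^2)\to1$, and
\begin{equation}\label{F}
|F(\lambda)|\le2e^{4K^{1+3\beta}}\ \text{ if }|\lambda|\le9K^2,\qquad|F(\lambda)|\le Ce^{-(K^{3\beta}|\sqrt\lambda-\tau|)^a}\ \text{ if }\lambda>0.
\end{equation}
Let $\xi$ be the projection of $F(A)\phi$ on $E(I_\tau)$, so that $\|\xi\|\ge c/K$. Splitting $\xi$ according to whether $|\sqrt\lambda-\tau|\le K^{-\beta}$ or not, we deduce from~\eqref{F} that
\begin{equation}\label{quasi}
\|P^l\xi\|\le C_lK^{-\beta l}\|\xi\|\quad\text{for all }l\ge1.
\end{equation}
Since $\tau\le K$, both $K^b$ and $(K^{3\beta}\tau)^a$ are at least $\tau^{1+\beta}K^\beta$. By~\eqref{mult} and~\eqref{F},
\[
|\xi|_{2K}\le Ce^{4K^{1+3\beta}-K^b}+CK^6e^{-(\eta K^{3\beta}\tau)^a}\le e^{-c\tau^{1+\beta}K^\beta}.
\]
Let $L=\tau^{1+\beta}K^{\beta/2}$. In the supremum defining $|\xi|_{(1+2\eta)\tau}$, the terms with $j\le L$ are at most $(2K/\tau)^{2L}|\xi|_{2K}\le e^{-L}$. Those with $j>L$ are at most $CK^6\big(\frac{1+\eta}{1+2\eta}\big)^{2L}$. Hence, for large $K$,
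\begin{equation}\label{invis}
|\xi|_{(1+2\eta)\tau}\le e^{-c\tau^{1+\beta}K^{\beta/2}}\|\xi\|.
\end{equation}
If $\tau$ is unbounded, then \eqref{quasi} and~\eqref{invis} contradict Lemma~\ref{lem-packet}. Otherwise $\tau$ is constant along a subsequence, and $\xi/\|\xi\|$ stays in a fixed finite-dimensional space. By~\eqref{quasi} and~\eqref{invis}, any limit point is an eigenfunction vanishing on $\Gamma$, which contradicts Proposition~\ref{prop-uc}.
\end{proof}

\subsection{The observability inequality}

\begin{proposition}\label{prop-obs}
For every $d>1$ there is $C>0$ such that, for all $T\le1$ and $\phi\in H$,
\[
\|e^{-TA}\phi\|\le Ce^{C/T^d}\,\mathcal I,\qquad\text{where }\ \mathcal I=\|\gamma e^{-tA}\phi\|_{L^2(0,T;\HH^{-2}(\Gamma))}.
\]
\end{proposition}

\begin{proof}
Assume first that $\|\phi\|=1$, so that $\mathcal I\le C$. On the complex disk $|t-T/2|\le T/3$, the function $f(t)=\gamma e^{-tA}\phi$ is holomorphic, and $f$ and $f'$ are bounded by $CT^{-C}$ in $\HH^{12}(\Gamma)$, by~\eqref{reg}. Hence $\|f\|_{\HH^{-2}}\le CT^{-C}\mathcal I^{1/2}$ on $[T/4,3T/4]$. We apply the two-constants theorem in the disk slit along this segment, and interpolate between $\HH^{-2}$ and $\HH^{12}$. This gives $\|f(t)\|_{\HH^5}\le CT^{-C}\mathcal I^\vartheta$ for $|t-T/2|\le T/8$, with an absolute constant $\vartheta\in(0,1)$. By Cauchy's estimates,
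\[
(2K)^{-2j}\|\gamma A^je^{-TA/2}\phi\|_{\HH^5}\le CT^{-C}\mathcal I^\vartheta\Big(\frac{2j}{TK^2}\Big)^j\le CT^{-C}\mathcal I^\vartheta\qquad\text{for }j\le TK^2/8.
\]
Let $\xi$ be the projection of $e^{-TA/2}\phi$ on $E_K$. For these $j$, replacing $e^{-TA/2}\phi$ by $\xi$ changes the left-hand side by at most
\[
C\sup_{\lambda>K^2}\lambda^3(\lambda/K^2)^je^{-T\lambda/2}\le CT^{-3}e^{-TK^2/4},
\]
because $(\lambda/K^2)^j\le e^{T\lambda/8}$. For $j>TK^2/8$ we simply use $(2K)^{-2j}\|\gamma A^j\xi\|_{\HH^5}\le CT^{-3}4^{-j}$. Set $X=TK^2/16$ and $b=2d/(1+d)$. For $K\ge K_0$, Proposition~\ref{prop-spec} gives
\[
\|e^{-TA}\phi\|\le\|\xi\|+e^{-TK^2}\le CT^{-C}e^{K^b}\big(\mathcal I^\vartheta+e^{-2X}\big).
\]
If $X\ge C_1T^{-d}$ with $C_1$ large, then $K\ge K_0$ and $CT^{-C}e^{K^b}\le e^X/2$. Besides, $\mathcal I^\vartheta\le e^{-2X}+e^{2X/\vartheta}\mathcal I$. By homogeneity, for all $\phi\in H$ and $T\le1$,
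\begin{equation}\label{step}
\|e^{-TA}\phi\|\le e^{C_2X}\mathcal I+e^{-X}\|\phi\|,\qquad X=C_1T^{-d}.
\end{equation}
Define $\varrho\in(0,1)$ by $\varrho^{-d}=1+1/(C_2+1)$, and set $t_k=\varrho^kT$ and $X_k=C_1(t_k-t_{k+1})^{-d}=\varrho^{-dk}X_0$. Then $\sum_{j<k}X_j=(C_2+1)(X_k-X_0)$. Applying~\eqref{step} successively on the intervals $(t_{k+1},t_k)$, we conclude that
\[
\|e^{-TA}\phi\|\le\mathcal I\sum_{k\ge0}\exp\Big(C_2X_k-\sum_{j<k}X_j\Big)=\mathcal I\,e^{(C_2+1)X_0}\sum_{k\ge0}e^{-X_k}\le Ce^{C/T^d}\mathcal I.\qedhere
\]
\end{proof}

\subsection{Construction of the control}\label{ss-control}

\begin{proof}[Proof of Theorem~\ref{th-exact}]
By Lemma~\ref{lem-red}, choose $\zeta\in\HH^{3/2}(\Gamma)$ with $\mathcal S\zeta=Z_1-Z_0-\gamma A^{-1}u_0$. In view of~\eqref{Z}, it suffices to find $G\in C_c^\infty((0,T);\HH^{3/2}(\Gamma))$ such that $\int_0^TG=\zeta$ and $u(T)=0$. We may assume $T\le1$, since $G$ can be extended by zero.

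By duality, Proposition~\ref{prop-obs} provides a linear map $\mathcal K:H\to L^2(0,T/4;\HH^2(\Gamma))$, of norm at most $Ce^{C/T^d}$, such that the solution of $y'+Ay=\gamma^*\mathcal Ky_0$, $y(0)=y_0$, vanishes at time $T/4$. We extend $\mathcal Ky_0$ by zero to $\R$. Let $\chi_1$ be smooth, equal to $0$ for $t\le T/8$ and to $1$ for $t\ge T/4$, and let $\chi_2\in C_c^\infty(T/4,T/2)$ have integral $1$. Both are obtained by rescaling fixed functions. Let $U$ solve
\[
U'+AU=\gamma^*(\chi_1\zeta+F),\qquad U(0)=-A^{-1}u_0,
\]
where
\[
F(t)=\int\chi_2(s)\big(\mathcal Ke^{-(s-T/4)A}y_0\big)(t-s)\dd s,\qquad y_0=U(T/4)-A^{-1}\gamma^*\zeta.
\]
This definition is not circular, as $F$ is supported in $[T/4,3T/4]$. Time derivatives of $F$ can be transferred, by integration by parts, to the smooth compactly supported map $s\mapsto\chi_2(s)e^{-(s-T/4)A}y_0$. So $F\in C_c^\infty((0,T);\HH^2(\Gamma))$, and each derivative costs a power of $1/T$.

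For $t\ge T/4$, the function $y=U-A^{-1}\gamma^*\zeta$ solves $y'+Ay=\gamma^*F$ with $y(T/4)=y_0$. Now $F$ is an average of controls, each of which lets $y$ evolve freely until time $s$ and then steers it to zero at time $s+T/4$. Therefore $U$ is constant for $t\ge3T/4$.

Take $G=\chi_1'\zeta+F'$, whose integral is $\zeta$, and let $u$ be as in Lemma~\ref{lem-red}. The function $\int_0^tu-A^{-1}u_0$ solves the same Cauchy problem as $U$. So $u=U'$ and $u(T)=0$. The bound on $g$ follows from Lemma~\ref{lem-red} and from the bound on $\mathcal K$.
\end{proof}

\subsection{The case of concentric disks}
We finally show that, in Theorem~\ref{th-exact}, it would not be enough to exclude the resonant disks. The obstruction is of the same nature as in~\cite{Dol73}.

\begin{proposition}
Let $\Omega=\{r<R\}$. For all $R$ in a residual subset of $(1,\infty)$, system~\eqref{sys} is approximately controllable at every time, and exactly controllable to rest at no time.
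\end{proposition}

\begin{proof}
The eigenfunctions of the form $f(r)e_\theta$ solve a Sturm-Liouville problem on $(0,R)$. Its eigenvalues $\lambda$ are simple, so they depend continuously on $R$, and so do the values $|f(1)|$ of the normalized eigenfunctions. Hence the set $\mathcal U_k$ of radii for which one of them satisfies $\lambda>k$ and $|f(1)|<e^{-\lambda^2}$ is open. It contains the zeros of $D_{j/\alpha}$ in $(1,\infty)$ for every large zero $j$ of $J_1$, so it is dense. Thus $\bigcap_k\mathcal U_k\setminus\mathcal E_\alpha$ is residual.

For $R$ in this set, Theorem~\ref{th-approx} gives approximate controllability. There are also orthonormal eigenfunctions $\phi_k=f_k(r)e_\theta$ with $\lambda_k>k$ and $|f_k(1)|<e^{-\lambda_k^2}$. Take $u_0=\sum_ke^{-\lambda_k}\phi_k\in V$. If a solution had $u(T)=0$, then \eqref{mode} would give $e^{-(T+1)\lambda_k}\le Ce^{-\lambda_k^2}$ for all $k$, which is impossible.
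\end{proof}

\end{document}
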